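# Continuous extensions of Lorentzian Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous isometric extensions of homogeneous spacetimes are studied. A pseudo-Riemannian homogeneous space of a unimodular Lie group with compact isotropy has no such extension, whether it is complete or not. An extendible Lorentzian manifold of dimension at least 3 with a cocompact isometry group contains a totally geodesic lightlike hypersurface. On exponential Lie groups, the extendible left-invariant Lorentzian structures are classified, provided that the Ricci operator has no real eigenvalue of algebraic multiplicity 3 or more. In that case the group splits off the Lobachevsky plane, and an analytic extension exists.

**Contents.** 1. Introduction. 2. Extensions and lightlike geodesic hypersurfaces. 3. Graphs of isometries. 4. Unimodular groups. 5. Limit hypersurfaces. 6. Exponential groups. 7. Lobachevsky groups. 8. Examples.

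## 1. Introduction

A homogeneous Riemannian manifold is complete. A homogeneous Lorentzian manifold often is not, although all its scalar curvature invariants are constant. One must then decide whether the incomplete geodesics end at a singularity, or at a horizon beyond which the spacetime continues.

Sachkov [22] analysed the simplest case, the Lobachevsky plane $\mathrm{Aff}_+(\mathbb R)$. Every left-invariant Lorentzian structure on this group is timelike incomplete and has constant curvature. He embedded the flat one as a half of the Minkowski plane and asked for similar embeddings of the curved ones. These exist (see Sec. 7), so on this group incompleteness never signals a singularity. We show that such behaviour is exceptional, even if the extended metric is only required to be continuous.

A continuous metric has no curvature, so the usual obstructions to extension do not apply. The basic results are the $C^0$-inextendibility of the Schwarzschild spacetime [23] and of timelike complete spacetimes [8, 18]. Further theorems treat Kasner and warped product singularities [11, 15, 19], while some singular-looking cosmologies do extend [7]. Smooth extensions of three-dimensional homogeneous plane waves are studied in [1]. We know of no general $C^0$ result for incomplete homogeneous spacetimes. Such spacetimes exist already on $\mathrm{SL}(2,\mathbb R)$ [10], and they need not satisfy any causality condition.

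We prove the following, with no causality assumptions.

- Every left-invariant metric, of any signature, on a unimodular Lie group is $C^0$-inextendible. The same holds for quotients of such a group by compact subgroups (Th. 1). This covers all semisimple groups, all nilpotent groups, and all groups with a lattice.
- A $C^0$-extendible Lorentzian manifold of dimension at least 3 with a cocompact isometry group contains a smooth totally geodesic lightlike hypersurface (Th. 2).
- Let the group be exponential, and let the Ricci operator have no real eigenvalue of algebraic multiplicity 3 or more. Then a left-invariant Lorentzian structure is $C^0$-extendible iff the group splits off $\mathrm{Aff}_+(\mathbb R)$ in a specified position with respect to the light cone (Th. 3).
- The Lobachevsky groups are the only simply connected Lie groups on which all left-invariant Lorentzian structures extend (Th. 4).

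Two applications concern spacetimes from physics. Among Lorentzian Lie groups that expand exponentially in all spatial directions, only the de Sitter half-space extends (Th. 5). No Lifshitz spacetime extends except the anti-de Sitter one (Sec. 8.2). For nonunimodular groups outside the hypotheses of Th. 3, we obtain necessary conditions and a sufficient condition, but not a classification.

Several ideas are borrowed. For smooth metrics, graphs of divergent isometries converge to lightlike geodesic hypersurfaces; this argument is due to D'Ambra and Gromov and to Zeghib, see [24, 4]. The link between extendibility and special curvature goes back to Clarke [5]. Small-scale comparison with Minkowski space at a boundary point is used by Le [14]. Our substitute for the exponential mapping is the Potapov–Ginzburg exchange of variables, combined with John's lifting argument [13]. The escape times of Sec. 4 are modelled on Gleason's work on Hilbert's fifth problem. Right-invariant fields are used to control completeness in [6].

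The paper is organized as follows. Sec. 2 contains definitions and a lemma on curvature. In Sec. 3 we obtain compactness for graphs of isometries between continuous metrics. The two obstructions to extension are proved in Secs. 4 and 5, and combined into a classification in Sec. 6. Lobachevsky groups are characterized in Sec. 7. Sec. 8 is devoted to examples.

## 2. Extensions and lightlike geodesic hypersurfaces

Let $(M,g)$ be a connected smooth pseudo-Riemannian manifold of dimension $n$. A *$C^0$-extension* of $M$ is a connected smooth manifold $\widetilde M$ with a continuous nondegenerate metric $\widetilde g$, together with a smooth isometric embedding of $M$ onto a proper open subset of $\widetilde M$. We identify $M$ with its image. Then $\partial M\ne\emptyset$, and a sequence in $M$ converging to a point of $\partial M$ leaves every compact subset of $M$.

Now let $g$ be Lorentzian, of signature $(-,+,\dots,+)$. A *lightlike geodesic hypersurface* is a connected smooth totally geodesic hypersurface $\Sigma$ with $T\Sigma=\ell^\perp$, where $\ell$ is lightlike. The bundle $T\Sigma$ is parallel along $\Sigma$, so the curvature tensor satisfies
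$$R(X,Y,Z,\ell)=0,\qquad X,Y,Z\in\ell^\perp. \tag{2.1}$$
A lightlike line $\mathbb R\ell$ satisfying (2.1) is called *aligned*. Taking a trace gives $\mathrm{Ric}(\ell,\ell)=0$. The aligned lines at a point form a real algebraic subset $\mathcal A$ of the sphere of lightlike lines.

**Lemma 1.** *If $\mathcal A$ is infinite, then the Ricci operator has an eigenspace of dimension at least 3.*

*Proof.* An infinite real algebraic set contains a regular smooth arc $\mathbb R\ell(\theta)$. Fix $\theta$, set $F=\ell'$, and choose a lightlike $e$ with $g(e,\ell)=1$. Then $F\in\ell^\perp\setminus\mathbb R\ell$. Extend $Y,Z\in\ell^\perp$ to sections of $\ell(\theta)^\perp$ with derivatives $-g(Y,F)e$ and $-g(Z,F)e$. Differentiating $R(Y,\ell,Z,\ell)=0$ and using (2.1), we get
$$g(Y,F)\,a(Z)+g(Z,F)\,a(Y)=0,\qquad a(Z)=R(e,\ell,Z,\ell).$$
Hence $a=0$ on $\ell^\perp$. Together with (2.1), this gives $\mathrm{Ric}(\ell,Z)=0$ for all $Z\in\ell^\perp$. So every $\ell(\theta)$ is an eigenvector.

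Distinct lightlike lines are not orthogonal, so the eigenvalue is the same for all $\theta$. Any three such lines are linearly independent. ∎

Let $G$ be a Lie group with Lie algebra $\mathfrak g$, identity $\mathrm{Id}$ and left Haar measure $\mu$. The modular function is defined by $\mu(S\gamma)=\Delta(\gamma)\mu(S)$, so that $\Delta(\exp X)=e^{-\operatorname{tr}\operatorname{ad}X}$. The group is *unimodular* if $\Delta\equiv1$.

A left-invariant metric is given by a scalar product $\langle\cdot,\cdot\rangle$ on $\mathfrak g$. For a lightlike geodesic hypersurface $\Sigma\subset G$, left translation of the normal lines to $\mathrm{Id}$ defines a smooth *Gauss mapping* of $\Sigma$. Its values lie in $\mathcal A$.

## 3. Graphs of isometries

In this section the signature is arbitrary. Write points of $\mathbb R^n$ as $(t,x)$, and let $\eta=-|t|^2+|x|^2$. For $w=(a,b)=((t,x),(t',x'))\in\mathbb R^{2n}$ set
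$$\pi_+w=(x,t'),\qquad \pi_-w=(t,x').$$
Then $\eta(a)-\eta(b)=|\pi_+w|^2-|\pi_-w|^2$. Consider an isometric immersion between two metrics that are both within $\varepsilon$ of $\eta$. Every vector $w$ tangent to its graph satisfies
$$\big|\,|\pi_+w|^2-|\pi_-w|^2\big|\le\varepsilon|w|^2. \tag{3.1}$$
This holds however large the differential of the immersion is.

**Lemma 2.** *Let $\varepsilon\le1/9$. Let $\Gamma$ be an $n$-dimensional $C^1$ submanifold, closed in the open ball of radius $\rho$ about $w_0\in\Gamma$, whose tangent vectors satisfy (3.1). Let $D$ be the open ball of radius $\rho/4$ about $\pi_+w_0$. Then there is a $\frac32$-Lipschitz mapping $\Phi:D\to\Gamma$ through $w_0$, with $\pi_+\Phi=\mathrm{id}$, such that:*

1. *all chords $w=\Phi(z)-\Phi(z')$ satisfy (3.1);*
2. *every connected subset of $\Gamma\cap\pi_+^{-1}(D)$ that meets $\Phi(D)$ lies in $\Phi(D)$.*

*Proof.* Set $k^2=(1+\varepsilon)/(1-\varepsilon)$. Inequality (3.1) means that $k^{-1}|\pi_+w|\le|\pi_-w|\le k|\pi_+w|$. It implies $|w|\le\frac32|\pi_\pm w|$.

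Thus $\pi_\pm|_\Gamma$ are local diffeomorphisms. Since $\Gamma$ is closed, segments of length less than $\rho/2$ issuing from $\pi_\pm w_0$ lift to $\Gamma$. Radial lifting gives $C^1$ sections $\Phi_\pm$ over the balls of radius $\rho/2$. The mappings $\pi_-\Phi_+$ and $\pi_+\Phi_-$ are $k$-Lipschitz.

By uniqueness of lifts, $\Phi_-\pi_-\Phi_+=\Phi_+$ on $D$. So $\pi_-\Phi_+$ is $k$-bi-Lipschitz on $D$, which is item 1 for $\Phi=\Phi_+|_D$. Item 2 holds because $\Phi(D)$ is open and closed in $\Gamma\cap\pi_+^{-1}(D)$. ∎

We call $\Phi=(A,B)$ the *sheet* of $\Gamma$ at $w_0$. For the graph of a mapping $F$ we have $B=F\circ A$. By the Arzelà–Ascoli theorem, sheets of a fixed size at bounded base points have convergent subsequences.

We will also use a standard consequence of degree theory. Suppose that continuous mappings converge uniformly to a mapping that has an invertible differential at $z$. Then their images eventually contain a fixed neighbourhood of the limit value at $z$.

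**Lemma 3.** *Let $\Omega\subset\mathbb R^n$ be open and convex. Let $\Omega_j$ be coordinate domains of $M$ that eventually contain each compact subset of $\Omega$. Suppose that, in these coordinates, constant multiples of $g$ converge to $\eta$ locally uniformly on $\Omega$. Let $f_j$ be isometries of $M$ such that*
$$|f_j(y)-y|\le\rho/10\quad\text{on }\bar B(y_0,\rho),\qquad\text{where }\bar B(y_0,2\rho)\subset\Omega.$$
*Then a subsequence of $f_j$ converges to an affine $\eta$-isometry $L$, locally uniformly on $\Omega\cap L^{-1}\Omega$.*

*Proof.* Pass to a subsequence along which the sheets $(A_j,B_j)$ at $(y_0,f_j(y_0))$ converge to $\Phi=(A,B)$. By item 1 of Lemma 2, the mapping $\pi_-\Phi$ preserves Euclidean distances. So $\Phi$ is affine, and $A^*\eta=B^*\eta$.

We have $|B-A|\le\rho/10$ on a ball of radius $\rho/4$, hence $\|dB-dA\|\le2/5$. Since $|dA\,v|^2+|dB\,v|^2=2|v|^2$, the mapping $A$ is invertible. Set $L=BA^{-1}$. The images of $A_j$ contain a fixed neighbourhood of $y_0$, and $f_jA_j=B_j$. Therefore $f_j\to L$ uniformly near $y_0$.

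Let $O$ be the set of points of $\Omega\cap L^{-1}\Omega$ near which $f_j\to L$ uniformly. For $y\in O$, take the sheets at $(y,f_j(y))$, with radius comparable to the distance from $(y,Ly)$ to the complement of $\Omega\times\Omega$. Each of their limits is affine. By item 2 of Lemma 2, it contains an open piece of the graph of $L$, so it parametrizes a piece of that graph.

As before, $f_j\to L$ on a ball about $y$. The radius of this ball is locally bounded below on $\Omega\cap L^{-1}\Omega$. So $O$ is open and closed in this convex set. ∎

## 4. Unimodular groups

If $H\subset G$ is a compact subgroup, then $\Delta|_H=1$, and $\Delta$ descends to $G/H$.

**Theorem 1.** *Let $G$ be a connected Lie group, $H$ a compact subgroup, and $g$ a $G$-invariant metric of any signature on $M=G/H$. In every $C^0$-extension of $M$ there is a sequence $x_j\in M$ that converges to a point of $\partial M$ and has $\Delta(x_j)\to0$.*

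*In particular, if $G$ is unimodular, then $M$ is $C^0$-inextendible.*

*Proof.* **Step 1. Coordinates.** In a chart near $\partial M$, enlarge a ball contained in $M$ until it touches $\partial M$ at a point $p$. After an affine change of coordinates, $p=0$, $\widetilde g(0)=\eta$, and $M$ contains an open ellipsoid $E$ with $0\in\partial E$.

As $u\to+0$, the sets $u^{-1}E$ exhaust an open half-space $\Omega$. In the coordinates $y/u$, the metric $u^{-2}g$ tends to $\eta$ locally uniformly. Choose $\nu$ with $\bar B(\nu,2)\subset\Omega$, and set $Q_u=\bar B(u\nu,u)$. Fix $\delta\in(0,1/10]$ with $\delta(|\nu|+3)<1/2$, and fix an integer $C>2(|\nu|+2)$.

**Step 2. Escape times.** For $X\in\mathfrak g$ and small $u$, define
$$T(X,u)=\sup\{T:\ |\exp(sX)y-y|\le\delta u\ \text{ for all }y\in Q_u,\ |s|\le T\}.$$
We claim that for every integer $\Lambda\ge2$ there is $u_0>0$ such that
$$T(X,u/\Lambda)\ge\frac{T(X,u)}{C\Lambda},\qquad X\in\mathfrak g,\quad u\le u_0. \tag{4.1}$$
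It is essential that $C$ does not depend on $\Lambda$.

Suppose that (4.1) fails for some $X_j$ and $u_j\to0$. Pass to the coordinates $y/u_j$, and set $f_j=\exp(\pm T(X_j,u_j/\Lambda)X_j)$. For a suitable choice of sign:

- the maximal displacement of $f_j$ on $Q_{1/\Lambda}$ equals $\delta/\Lambda$;
- the powers $f_j^m$, $m\le C\Lambda$, displace points of $Q_1$ by at most $\delta$.

Lemma 3 gives an affine limit $L$ along a subsequence. The set of $y\in Q_{1/\Lambda}$ with $Ly\in\Omega$ is nonempty and open in $Q_{1/\Lambda}$. It is also closed, since $|Ly-y|\le\delta/\Lambda$ on it. Hence $f_j\to L$ uniformly on $Q_{1/\Lambda}$, and the maximal displacement of $L$ there is $\delta/\Lambda$.

It follows that $\|dL-I\|\le\delta$, and that $L$ displaces $\bar B(\nu,3/2)$ by less than $1/2$. So $f_j\to L$ uniformly on this ball. By induction, $f_j^m\to L^m$ on $Q_1$ for $m\le C\Lambda$. Thus these powers $L^m$ displace $Q_1$ by at most $\delta$, and $\|dL^m-I\|\le\delta$.

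Let $d_1$ be the maximal displacement of $L$ on $Q_1$. The mapping $L-\mathrm{id}$ is affine, and $Q_{1/\Lambda}\subset\bar B(\nu,|\nu|+1)$. Therefore
$$\delta/\Lambda\le(|\nu|+2)d_1.$$
On the other hand, the identity $L^my-y=\sum_{i<m}dL^i(Ly-y)$ with $m=C\Lambda$ gives
$$\delta\ge C\Lambda(1-\delta)d_1.$$
These two inequalities contradict the choice of $C$, which proves (4.1).

Fix a Euclidean norm on $\mathfrak g$, and take $\Lambda\ge C^n$. By compactness, $T(X,u)$ is bounded below for $|X|=1$ and $u\in[u_0/\Lambda,u_0]$. Iterating (4.1), we obtain
$$T(X,u)\ge c\,u^{1+1/n},\qquad |X|=1,\quad u\le u_0. \tag{4.2}$$

**Step 3. Volumes.** Let $W_r$ be the open ball of radius $r$ about $\mathrm{Id}$ for the right-invariant Riemannian metric on $G$. Set
$$d(x,y)=\inf\{r:\ y\in W_rx\}.$$
This is a metric inducing the topology of $M$, and its bounded sets are relatively compact. We claim that for small $r$ and all $x\in M$,
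$$\operatorname{vol}_g(W_rx)\ge c\,\Delta(x)\,r^n. \tag{4.3}$$

Let $x=\gamma H$ and $K=\gamma H\gamma^{-1}$. Up to a constant factor, the left-hand side equals $\mu(W_r\gamma H)=\Delta(\gamma)\mu(W_rK)$. The set $W_rK$ contains the points $\exp Y\exp Z$ with
$$Y\in\mathfrak k^\perp,\quad |Y|<r,\qquad Z\in\mathfrak k,\quad |Z|<r_0.$$
For small $r_0$, the pairs $(Y,Z)$ are coordinates near $\mathrm{Id}$. The bounds on these coordinates are independent of $\mathfrak k$, since the Grassmannian is compact. As $\dim\mathfrak k^\perp=n$, inequality (4.3) follows.

**Step 4. Conclusion.** Suppose that $\Delta(u\nu)$ is bounded below as $u\to0$. Let $I_u=\{s\nu:\ u/2\le s\le u\}$ and $r=c'u^{1+1/n}$, where $c'$ is small. By (4.2), all the sets $W_ry$, $y\in I_u$, lie in one coordinate ball of radius $O(u)$. This ball has volume $O(u^n)$.

By (4.3), a maximal $2r$-separated subset of $(I_u,d)$ has $N=O(u^n/r^n)$ points. The connected set $I_u$ is covered by $N$ balls of radius $2r$, so
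$$\operatorname{diam}_dI_u\le4rN=O(u^nr^{1-n})=O(u^{1/n}).$$
Summing over $u=2^{-k}$, we see that the ray $u\nu$, $u\to0$, is $d$-bounded. So it stays in a compact subset of $M$. But it converges to $p\notin M$, a contradiction. ∎

**Remark.** For a smooth extension and trivial $H$ there is a short proof. Killing fields extend along a curve that reaches the boundary, and a basis of right-invariant fields spans a volume proportional to $\Delta$. A continuous metric gives no equation for extending Killing fields, and (4.2) takes the place of that step.

## 5. Limit hypersurfaces

From now on all metrics are Lorentzian, so $t,t'\in\mathbb R$. We work in the following setting.

- $U,U'\subset\mathbb R^n$ are balls centred at $0$.
- $U'$ is a chart of $\widetilde M$ centred at $p\in\partial M$, in which $|\widetilde g-\eta|\le1/9$.
- $g_j$ are metrics on $U$ with $|g_j-\eta|\le1/9$, converging uniformly to a smooth metric $g_\infty$.
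- $F_j:(U,g_j)\to M$ are isometric immersions with $F_j(0)\to p$.

The graph of $F_j$ is closed in $U\times U'$. For large $j$, its sheet $\Phi_j$ at $(0,F_j(0))$ is defined on a ball $D_r$ centred at $0$. The radius $r$ depends only on $U$ and $U'$.

**Proposition 1.** *Suppose that the sets $F_j(U)$ leave every compact subset of $M$, and that $\Phi_j\to\Phi=(A,B)$ on $D_r$. Then $A(x,t')=(f(x),x)$ for some function $f$, and*
$$\Sigma=\{(f(x),x):\ |x|<r\}$$
*is a lightlike geodesic hypersurface of $g_\infty$ through $0$.*

*Proof.* **Step 1. Short chords are almost isotropic.** Fix $z\in D_r$. Change coordinates linearly so that $g_\infty(A(z))=\widetilde g(B(z))=\eta$. On a small ball about $\Phi_j(z)$, Lemma 2 applies with a small $\varepsilon$ for all large $j$. By item 2, the new sheet contains the image under $\Phi_j$ of a fixed neighbourhood of $z$. By item 1, passing to the limit,
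$$g_\infty|_{A(z)}\big(A(z')-A(z)\big)=\widetilde g|_{B(z)}\big(B(z')-B(z)\big)+o(|z'-z|^2),\qquad z'\to z. \tag{5.1}$$

**Step 2. The limit is degenerate.** Since $F_j(U)$ leaves the compact sets, $B(z)\notin M$ for all $z$. Let $\Phi$ be differentiable at $z$. If $dB(z)$ were invertible, degree theory would give $B(z)\in B_j(D_r)\subset M$. So $dB(z)$ is singular.

By (5.1), the $n$-plane $P=\operatorname{im}d\Phi(z)$ is isotropic for $g_\infty\oplus(-\widetilde g)$. It contains a vector $(\ell,0)$ with $\ell$ lightlike. Hence $\operatorname{im}dA\subset\ell^\perp$, and $P$ also contains a vector $(0,k)$ with $k$ lightlike. Isotropic subspaces of a Lorentzian space have dimension at most one, so $\operatorname{im}dA=\ell^\perp$.

The vector $\pi_+(0,k)$ is a nonzero multiple of $\partial_{t'}$. Thus $\partial A/\partial t'=0$ almost everywhere. Therefore $A=(f(x),x)$ with $f$ Lipschitz, and the tangent plane of $\Sigma$ is lightlike almost everywhere.

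The mapping $\psi=\pi_-\Phi$ is a bi-Lipschitz homeomorphism onto an open set. In the same way, using $(\ell,0)\in P$, we see that $B\circ\psi^{-1}$ is locally independent of $t$.

**Step 3. Generators.** Set $\beta(x)=B(x,0)$. Locally in $x$, and for small $s$, define $\chi_s(x)\in\Sigma$ by
$$\Phi\psi^{-1}\big(\psi(x,0)+(s,0)\big)=(\chi_s(x),\beta(x)).$$
The mapping $\chi$ is Lipschitz, and its $t$-coordinate is $f(x)+s$. The point displayed above has $t'=0$. So, regarding $\beta$ as a function on $\Sigma$, we have
$$\beta\circ\chi_s=\beta. \tag{5.2}$$
By (5.1), the curves $s\mapsto\chi_s(x)$ are lightlike.

The hypersurface $\Sigma$ is achronal in the cylinder $\{|x|<r\}$. Indeed, at a point of $\Sigma$, the generalized gradient of $t-f$ is the convex hull of lightlike covectors that are positive on future timelike vectors. So a future timelike curve can cross $\Sigma$ only from $\{t<f\}$ to $\{t>f\}$, and hence at most once.

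For a smooth metric, a Lipschitz causal curve in an achronal set is a reparametrized lightlike geodesic [17]. Thus the curves $\chi_s(x)$ are lightlike geodesics parametrized by $t$.

**Step 4. Regularity.** In a convex neighbourhood, such a geodesic depends smoothly on two of its points. So $\ell(x)=\partial_s\chi_s(x)|_{s=0}$ is locally Lipschitz. Almost everywhere the tangent plane of $\Sigma$ is lightlike and contains $\ell$, so it equals $\ell^\perp$. Hence $f\in C^{1,1}_{\rm loc}$.

The point $\chi_s(x)$ is a smooth function of $s$, $(f(x),x)$ and $\ell(x)$. So wherever $\ell$ is differentiable, all the $\chi_s$ are differentiable. At such a point, (5.1) and (5.2) give
$$g_\infty(d\chi_sY,d\chi_sY)=g_\infty(Y,Y),\qquad Y\in T\Sigma.$$
Differentiating at $s=0$, we get $g_\infty(\nabla_Y\ell,Y)=0$.

So the covariant Hessian of $t-f$ vanishes on $T\Sigma$ almost everywhere. This expresses all second derivatives of $f$ as smooth functions of $(x,f,df)$. Hence $f\in C^2$, and by induction $f\in C^\infty$. The same equation says that $\Sigma$ is totally geodesic. ∎

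**Theorem 2.** *Let $M$ be a Lorentzian manifold of dimension $n\ge3$ whose isometry group acts cocompactly, for example transitively. If $M$ is $C^0$-extendible, then it contains a lightlike geodesic hypersurface.*

*Proof.* First suppose that the action is proper. Take $x_j\to p\in\partial M$ and write $x_j=\varphi_j(y_j)$, where the $\varphi_j$ are isometries. Along a subsequence, $y_j\to y\in M$. Take a small chart centred at $y$ with $g(y)=\eta$, and set $F_j(a)=\varphi_j(y_j+a)$. By properness, the images of $F_j$ leave every compact set. Proposition 1 applies to a subsequence.

If the action is not proper, the hypersurface exists by the smooth argument of [24], which we recall. There are isometries $\varphi_j$ and points $y_j$ such that $y_j$ and $\varphi_j(y_j)$ converge, while $d\varphi_j(y_j)$ diverges. The graphs of $\varphi_j$ are totally geodesic and isotropic for $g\oplus(-g)$. Along a subsequence, their tangent planes converge to an isotropic plane $P$ that is not a graph.

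As in Step 2 above, $P$ projects onto a lightlike hyperplane of the first factor. The limit $\exp P$ of the graphs is locally totally geodesic. Its projection to the first factor has constant rank, and the image is the required hypersurface. ∎

**Corollary 1.** *Let $n\ge3$, and let the isometry group of $M$ act cocompactly. If $\mathrm{Ric}(\dot\gamma,\dot\gamma)$ does not vanish identically along any lightlike geodesic segment $\gamma$, then $M$ is $C^0$-inextendible.*

## 6. Exponential groups

We first construct extensions. The metrics (6.2) below are near-horizon metrics in the sense of general relativity, up to a rotation that depends on $\log u$.

Let $\ell\in\mathfrak g$ be lightlike and $\mathfrak h=\ell^\perp$. By the Koszul formula, the left-invariant distribution $\mathfrak h$ is tangent to lightlike geodesic hypersurfaces iff
$$[\mathfrak h,\mathfrak h]\subset\mathfrak h,\qquad\langle[\ell,X],X\rangle=0\quad\text{for all }X\in\mathfrak h \tag{6.1}$$
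(cf. [4]). In this case $\operatorname{ad}\ell$ is skew-symmetric on $\mathfrak h/\mathbb R\ell$. Hence it acts on $\mathfrak g/\mathfrak h$ by the scalar $\operatorname{tr}\operatorname{ad}\ell$.

**Proposition 2.** *Let $G$ be simply connected, let (6.1) hold, and let $\operatorname{tr}\operatorname{ad}\ell\ne0$. Then $G$ has an extension with a locally Lipschitz metric.*

*If, moreover, $[\ell,\mathfrak h]\subset\mathbb R\ell$, then $G$ has an analytic extension. In this case $\mathfrak g=\mathfrak a\oplus\mathfrak k$ is a direct sum of ideals, where $\mathfrak a$ is two-dimensional and non-Abelian, $\ell\in\mathfrak a\setminus[\mathfrak a,\mathfrak a]$, and $\ell\perp\mathfrak k$.*

*Proof.* Normalize $\ell$ so that $\operatorname{tr}\operatorname{ad}\ell=1$. The eigenvalues of $\operatorname{ad}\ell$ on $\mathfrak h$ are purely imaginary or zero. So there is $V\notin\mathfrak h$ with $[\ell,V]=V$.

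Brackets add the eigenvalues of a derivation. Hence $[X,V]=\lambda(X)V$ for $X\in\mathfrak h$, where $\lambda$ is a character of $\mathfrak h$ with $\lambda(\ell)=1$. The ideal $\mathfrak k=\ker\lambda$ is spacelike and commutes with $V$, and $\operatorname{ad}\ell|_{\mathfrak k}$ is skew-symmetric.

Thus $G=(\mathbb R\times K)\rtimes\mathbb R$. Write its elements as $\exp(vV)\,k\,\exp(-\ell\log u)$ with $u>0$, and set $\omega=k^{-1}dk$. The Maurer–Cartan form is $uV\,dv+u^{\operatorname{ad}\ell}\omega-\ell\,du/u$. Therefore
$$g=\langle V,V\rangle u^2dv^2-2\langle V,\ell\rangle\,du\,dv+2u\,dv\,\langle V,u^{\operatorname{ad}\ell}\omega\rangle+\langle\omega,\omega\rangle. \tag{6.2}$$
The operator $u^{\operatorname{ad}\ell}$ is orthogonal on $\mathfrak k$, and $\langle V,\ell\rangle\ne0$. Continuing the first and third terms by zero for $u\le0$, we obtain a locally Lipschitz Lorentzian metric.

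If $[\ell,\mathfrak h]\subset\mathbb R\ell$, then $[\ell,\mathfrak k]=0$, and we take $\mathfrak a=\operatorname{span}(\ell,V)$. Formula (6.2) is then polynomial in $u$, and it defines a Lorentzian metric for all $u\in\mathbb R$. ∎

A simply connected solvable Lie group is *exponential* if no operator $\operatorname{ad}X$ has a nonzero purely imaginary eigenvalue.

**Theorem 3.** *Let $G$ be an exponential Lie group of dimension $n\ge3$ with a left-invariant Lorentzian structure. Assume that the Ricci operator has no real eigenvalue of algebraic multiplicity 3 or more. Then the following conditions are equivalent:*

1. *$G$ is $C^0$-extendible;*
2. *$G$ has an analytic extension;*
3. *$G=\mathrm{Aff}_+(\mathbb R)\times K$ as a Lie group, and the Lie algebra $\mathfrak a$ of the first factor contains a lightlike vector $\ell\notin[\mathfrak a,\mathfrak a]$ orthogonal to $\mathfrak k$.*

*Proof.* Under condition 3 we have $\ell^\perp=\mathbb R\ell\oplus\mathfrak k$, and Proposition 2 gives condition 2. Obviously 2 implies 1. Now assume condition 1.

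**Step 1. A subalgebra.** By Th. 1, there are $x_j\to p\in\partial G$ with $\Delta(x_j)\to0$. Apply Proposition 1 to the left translations by $x_j$, passing to a subsequence. We get a lightlike geodesic hypersurface $\Sigma\ni\mathrm{Id}$.

By Lemma 1, the set $\mathcal A$ is finite. So the Gauss mapping of $\Sigma$ has a constant value $\mathbb R\ell$, and (6.1) holds. Since $G$ is exponential, the skew-symmetric operator induced on $\mathfrak h/\mathbb R\ell$ vanishes. That is, $[\ell,\mathfrak h]\subset\mathbb R\ell$.

If $\operatorname{tr}\operatorname{ad}\ell\ne0$, then Proposition 2 gives condition 3. We assume that $\operatorname{tr}\operatorname{ad}\ell=0$ and derive a contradiction.

**Step 2. A compact family of charts.** The operator $N=\operatorname{ad}\ell$ now satisfies
$$N\mathfrak g\subset\mathfrak h,\qquad N\mathfrak h\subset\mathbb R\ell,\qquad N\ell=0.$$
Choose a lightlike $e$ with $\langle e,\ell\rangle=1$, and an orthonormal basis $Y_i$ of $\{e,\ell\}^\perp$. Set
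$$\Psi(s,y,v)=\exp(se)\,\sigma(y)\exp(v\ell),\qquad\sigma(y)=\exp\textstyle\sum y_iY_i.$$
Then
$$\Psi^{-1}d\Psi=\left(1-vN+\tfrac12v^2N^2\right)\big(\operatorname{Ad}(\sigma^{-1})e\,ds+\sigma^{-1}d\sigma\big)+\ell\,dv.$$
Let $b_\tau(s,y,v)=(\tau s,y,v/\tau)$ for $0<\tau\le1$. Since $\sigma^{-1}d\sigma$ takes values in $\mathfrak h=\ell^\perp$, the metric $g_\tau=(\Psi b_\tau)^*g$ has the form
$$g_\tau=2a\,ds\,dv+\gamma+2(\tau W_0+vW_1)\,ds+(\tau^2H_0+\tau vH_1+v^2H_2)\,ds^2.$$
Here the functions $a,H_i$, the 1-forms $W_i$ and the quadratic form $\gamma$ involve only the variables $y$.

So the family $g_\tau$ extends smoothly to $\tau=0$. At the origin, $g_\tau=2\,ds\,dv+|dy|^2$. This equals $\eta$ in the coordinates $t=(s-v)/\sqrt2$, $x=((s+v)/\sqrt2,y)$. Fix a ball $U$ on which $|g_\tau-\eta|\le1/9$ for all $\tau\in[0,1]$. The hypersurface $\{s=0\}$ is totally geodesic for every $g_\tau$.

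**Step 3. A gap.** Let $\mathcal A_\tau$ be the set of aligned lines of $g_\tau$ at the origin. For $\tau>0$ it equals $b_\tau^{-1}\mathcal A_1$.

By continuity, the Ricci operator of $g_0$ has the same characteristic polynomial as that of $g$. So $\mathcal A_0$ is finite by Lemma 1. It is invariant under all $b_\tau$, because these are isometries of $g_0$. Hence $\mathcal A_0\subset\{\mathbb R\partial_s,\mathbb R\partial_v\}$.

The mappings $b_\tau^{-1}$ do not decrease the ratio $|ds(w)|/|w|$. So there is $c_1>0$ such that this ratio is at least $c_1$ on every line of every $\mathcal A_\tau$ other than $\mathbb R\partial_v$.

Consider a lightlike geodesic hypersurface of $g_\tau$ through $0$ that is a graph over $\{|x|<r\}$. If its normal at $0$ is $\partial_v$, then it lies in $\{s=0\}$. Otherwise, follow its generator from $0$. The Christoffel symbols of the metrics $g_\tau$ are uniformly bounded, so $|s|$ reaches a constant $c_2>0$ over $\{|x|\le r/2\}$. Thus
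$$\max_{|x|\le r/2}|s|\in\{0\}\cup[c_2,\infty), \tag{6.3}$$
where $c_2$ does not depend on $\tau$ or on the hypersurface.

**Step 4. Crossing the gap.** The mappings $F_{j,\tau}=x_j\cdot\Psi b_\tau:(U,g_\tau)\to G$ are isometric immersions. Since $\Delta(\exp v\ell)=1$, we have $\Delta\circ F_{j,\tau}\to0$ uniformly on $U$ and in $\tau$. So their images leave every compact set, uniformly in $\tau$.

Let $(A_{j,\tau},B_{j,\tau})$ be their sheets, and set
$$h_j(\tau)=\max_{|z|\le r/2}|s\circ A_{j,\tau}(z)|,\qquad 0<\tau\le1.$$
This function has three properties.

(a) It is continuous. Indeed, a limit of sheets as $\tau_i\to\tau>0$ is a section of the graph of $F_{j,\tau}$ through the base point. So it is the sheet of that graph.

(b) $h_j(1)\to0$. By item 2 of Lemma 2, the present sheets for $\tau=1$ contain a piece of fixed size of the sheets used in Step 1. So each limit hypersurface coincides with $\Sigma$ near $\mathrm{Id}$. It therefore lies in $\{s=0\}$.

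(c) For fixed large $j$ and sufficiently small $\tau$, we have $h_j(\tau)\ge r/4$. Indeed, the curve
$$s\mapsto\big((s,0,0),\ x_j\exp(\tau se)\big),\qquad|s|\le r/4,$$
lies in the graph and projects under $\pi_+$ into $D_{r/2}$. So it lies in the sheet.

Fix $0<c<\min(c_2,r/4)$. By (a)–(c), for large $j$ there is $\tau_j$ with $h_j(\tau_j)=c$. Along a subsequence, $\tau_j\to\tau_*\in[0,1]$ and the sheets converge. Proposition 1 gives a lightlike geodesic hypersurface of $g_{\tau_*}$ for which the maximum in (6.3) equals $c$. This is a contradiction. ∎

**Corollary 2.** *Let $G$ be a simply connected three-dimensional Lorentzian Lie group whose Ricci operator has at least two distinct complex eigenvalues. Then $G$ is $C^0$-extendible iff $G=\mathrm{Aff}_+(\mathbb R)\times\mathbb R$ and the centre is spacelike.*

*Proof.* Unimodular groups are inextendible by Th. 1. The others have the form $\mathbb R\ltimes_A\mathbb R^2$ with $\operatorname{tr}A\ne0$. They are exponential, so Th. 3 applies. Its condition 3 makes the centre $\mathfrak k$ spacelike.

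Conversely, let the centre $\mathfrak k$ be spacelike. At least one of the two lightlike lines of $\mathfrak k^\perp$ is not contained in $[\mathfrak g,\mathfrak g]+\mathfrak k$. Together with $[\mathfrak g,\mathfrak g]$, it spans the required ideal $\mathfrak a$. ∎

## 7. Lobachevsky groups

The *Lobachevsky group* $\mathbb L^n$, $n\ge2$, consists of the mappings $a\mapsto ya+x$ of $\mathbb R^{n-1}$, where $y>0$. In particular, $\mathbb L^2=\mathrm{Aff}_+(\mathbb R)$. Its left-invariant Lorentzian structures have constant curvature [20], and their embeddings used below are classical. The new part of the next theorem is the converse.

**Theorem 4.** *Let $G$ be a simply connected Lie group of dimension $n\ge2$. All left-invariant Lorentzian structures on $G$ are $C^0$-extendible iff $G\cong\mathbb L^n$. On every other such group, the $C^0$-inextendible structures contain a nonempty open set.*

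*Proof.* A left-invariant structure on $\mathbb L^n$ has the form $q(dz)/y^2$, where $z=(x,y)$ and $q$ is a constant Lorentzian form. Consider the quadric
$$\mathcal Q=\{(w,a,b)\in\mathbb R^n\times\mathbb R^2:\ y(w)=1,\ q(w)=ab\}$$
with the metric $q(dw)-da\,db$. It is a section of the isotropic cone of the form $q-ab$, transversal to the rays. So it is a smooth Lorentzian manifold.

The mapping $z\mapsto(z,1,q(z))/y$ is an isometry of $\mathbb L^n$ onto $\mathcal Q\cap\{a>0\}$. There is a vector $w$ with $q(w)=0$ and $y(w)=1$, and $(w,0,1)$ is a boundary point of this domain. So a component of $\mathcal Q$ is an extension.

Conversely, suppose first that every hyperplane of $\mathfrak g$ is a subalgebra. Then $[X,Y]\in\operatorname{span}(X,Y)$ for all $X,Y$. By [16, Example 1.7], $G$ is either $\mathbb L^n$ or Abelian. The Abelian case is covered by Th. 1.

Otherwise $n\ge3$, and there is a basis $T,e_1,\dots,e_{n-1}$ for which the matrix $c=(c_{ij})$ of $T$-components of $[e_i,e_j]$ is nonzero. Declare $e_0=\varepsilon T,e_1,\dots,e_{n-1}$ orthonormal, with $e_0$ timelike. As $\varepsilon\to0$, the structure constants multiplied by $\varepsilon$ converge to those of the algebra with $[e_i,e_j]=c_{ij}e_0$ and $e_0$ central.

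The Ricci tensor is quadratic in the structure constants. For $\ell=e_0+Y$, where $Y\perp e_0$ and $|Y|=1$, we obtain
$$\varepsilon^2\,\mathrm{Ric}(\ell,\ell)\to\tfrac14\textstyle\sum_{i,j}c_{ij}^2+\tfrac12|cY|^2>0,$$
uniformly in $Y$. So for small $\varepsilon$ the Ricci tensor is positive on all lightlike vectors. This is an open condition on the metric, and Corollary 1 applies. ∎

## 8. Examples

### 8.1. Steady-state universes

Let $G=N\rtimes\mathbb R$, where $N$ is simply connected and nilpotent. Assume that a generator of $\mathbb R$ acts on $\mathfrak n$ with all eigenvalues in the open right half-plane. A left-invariant Lorentzian structure for which $N$ is spacelike describes a homogeneous universe that expands exponentially in all directions. For incompleteness of inflating universes see [3], and for extensions of isotropic ones see [9].

**Theorem 5.** *Such a spacetime is $C^0$-extendible iff it is isometric to a de Sitter half-space $-dt^2+e^{2Ht}|dx|^2$, $H>0$.*

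*Proof.* The half-space is isometric to a left-invariant structure on $\mathbb L^n$, so it extends by Th. 4.

Conversely, let $G$ be extendible. Let $T$ be the unit normal to $\mathfrak n$ for which the eigenvalues of $D=-\operatorname{ad}T|_{\mathfrak n}$ have positive real parts. Write the points of $G$ as $a\exp(tT)$, $a\in N$. Then
$$g=-dt^2+|e^{tD}a^{-1}da|^2.$$
We first show that the curvature is constant. For $n=2$ this is clear, so let $n\ge3$. By Th. 2, there is a lightlike geodesic hypersurface $\Sigma\ni\mathrm{Id}$, with generator field $\ell$.

*No right-invariant field $X^R$ with $0\ne X\in\mathfrak n$ is tangent to $\Sigma$ near $\mathrm{Id}$.* Suppose that one is. By the Killing equation,
$$\ell\,g(X^R,X^R)=-2g(\nabla_{X^R}X^R,\ell)=0.$$
By analyticity, $g(X^R,X^R)$ is then constant along the whole lightlike geodesic through $\mathrm{Id}$ in the direction $\ell$. On this geodesic $t$ takes all real values, and $|e^{tD}a^{-1}\dot a|=1$. So $a(t)$ converges as $t\to+\infty$. But then
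$$g(X^R,X^R)=|e^{tD}\operatorname{Ad}(a^{-1})X|^2\to\infty,$$
a contradiction.

*The Gauss mapping is a submersion at $\mathrm{Id}$.* Let $X\in\mathfrak n\cap T_{\mathrm{Id}}\Sigma$ lie in the kernel of its differential. Let $\ell^L$ be the left-invariant field equal to $\ell$ at $\mathrm{Id}$. Since $\nabla_X\ell\in\mathbb R\ell$, we have $\nabla_X\ell^L\in\mathbb R\ell$. Left- and right-invariant fields commute, so $\nabla_\ell X^R\in\mathbb R\ell$ at $\mathrm{Id}$.

The Killing equation now gives $\nabla_YX^R\in T_{\mathrm{Id}}\Sigma$ for all $Y\in T_{\mathrm{Id}}\Sigma$. By the Jacobi equation along the geodesics of $\Sigma$, the field $X^R$ is tangent to $\Sigma$ near $\mathrm{Id}$. Hence $X=0$. The space $\mathfrak n\cap T_{\mathrm{Id}}\Sigma$ has dimension $n-2$, as does the sphere of lightlike lines, which proves the claim.

So the algebraic set $\mathcal A$ has interior points and is the whole sphere. Thus $R(Y,\ell,Y,\ell)=0$ on all degenerate planes. This implies that the curvature is constant [21, Prop. 8.28].

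Now write $D=W+S$, with $W$ symmetric and $S$ skew-symmetric. Then $W$ is the shape operator of the slices $t=\mathrm{const}$. Its Riccati equation reads $W^2-[S,W]=\kappa I$, where $\kappa$ is a constant. Multiplying by $W^2-\kappa I$ and taking the trace, we get $W^2=\kappa I$. Hence $[S,W]=0$.

So the eigenvalues of $W$ are the real parts of those of $D$, and $W=HI$ with $H>0$. A Lie algebra is Abelian if it has a derivation all of whose eigenvalues have the same nonzero real part. Therefore $g=-dt^2+e^{2Ht}|dx|^2$. ∎

### 8.2. Lifshitz spacetimes

The Lifshitz metric
$$g=-e^{2zr}dt^2+dr^2+e^{2r}|dx|^2,\qquad x\in\mathbb R^m,\quad m\ge1,\quad z\in\mathbb R,$$
is left-invariant on a group $\mathbb R\ltimes\mathbb R^{m+1}$. Its divergent tidal forces, an obstruction to smooth extension, are discussed in [12].

**Corollary 3.** *The Lifshitz spacetime is $C^0$-extendible iff $z=1$.*

*Proof.* For $z=1$ the metric is a left-invariant structure on $\mathbb L^{m+2}$, so it extends. For $z=-m$ the group is unimodular, and Th. 1 applies.

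In the remaining cases, write a lightlike vector in terms of unit vectors as $\ell=e_t+\cos\varphi\,\partial_r+\sin\varphi\,e_x$. Then
$$\mathrm{Ric}(\ell,\ell)=(z-1)(m+z\sin^2\varphi).$$
Along a lightlike geodesic, conservation of energy and momentum gives $\sin\varphi=\mathrm{const}\cdot e^{(z-1)r}$. Suppose that $\mathrm{Ric}(\ell,\ell)$ vanished along a segment. Then $\sin\varphi$ would be a nonzero constant there, so $r$ would be constant and $\cos\varphi=0$. This forces $z=-m$. Thus Corollary 1 applies. ∎

### 8.3. Schrödinger spacetimes

The next family shows that two of our hypotheses cannot be dropped. Let
$$g=r^{-2}(-2\,dt\,d\xi+dr^2+dx^2)-r^{-2z}dt^2,\qquad r>0.$$
The substitution
$$t=\tan T,\qquad(r,x)=\frac{(R,X)}{\cos T},\qquad\xi=V+\tfrac12(R^2+X^2)\tan T$$
from [2] gives
$$g=R^{-2}\big(-2\,dT\,dV+dR^2+dX^2-(R^2+X^2)\,dT^2\big)-R^{-2z}(\cos T)^{2z-4}dT^2.$$
For $z=4$ this metric extends analytically across $T=\pi/2$.

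The metric is left-invariant on the exponential group $\mathbb R\ltimes\mathbb R^3$ with weights $z,\ 2-z,\ 1$. For $z=4$ this group has no direct factor $\mathrm{Aff}_+(\mathbb R)$. So the assumption on the Ricci operator in Th. 3 cannot be dropped.

Adjoin to this group the Killing field $t\partial_x+x\partial_\xi$, which has weight $1-z$. The sum of the weights becomes $4-z$. For $z=4$ we obtain a transitive unimodular group with noncompact isotropy. So the compactness of $H$ in Th. 1 cannot be dropped either.
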